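\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\iv}[2]{[\![#1,#2]\!]}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title[Short proofs for $p$-dispersion in a 2D PF]
{Short proofs for three $p$-dispersion problems in a planar Pareto front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the selection of $p$ dispersed points among $n$ given points of a
planar Pareto front or of a line. Distances are a positive power of a Minkowski
or Chebyshev distance, evaluated at unit cost. Dupin proved that Max-min,
Max-Sum-Neighbor and Max-Sum-min $p$-dispersion are then solvable in
$O(pn\log n)$, $O(pn^2)$ and $O(pn^3)$ time, with $O(n)$, $O(n)$ and $O(pn^2)$
space. We give short, self-contained proofs of the three theorems. The Max-min
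bound needs no dynamic programming: one greedy rule is run at the unknown optimal
value, and the same rule answers its comparisons. The two other bounds are
instances of one proposition on heaviest paths. A further observation solves
Max-Sum-min $p$-dispersion in $O(pn^2)$ time and $O(n^2)$ space.
\end{abstract}

\maketitle

\section{Introduction}

A bi-objective optimization problem often has more non-dominated solutions than a
decision maker can inspect, or than a heuristic can keep in its archive. One then
retains $p$ points of the Pareto front (PF) that lie far from each other.
Dupin~\cite{dupin} studied this task for an explicitly given two-dimensional (2D)
PF, with powers of Minkowski or Chebyshev distances. His main result consists of
three theorems, which give polynomial time and space bounds for three measures of
dispersion. Each theorem has its own dynamic programming (DP) algorithm and its
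own procedure for recovering a solution.

This paper proves the three theorems in full, including the space bounds, the
construction of an optimal solution and the cases of small $p$. The main
simplification concerns the standard Max-min problem. In~\cite{dupin}, DP
computes the optimal value, and a greedy rule then turns this value into a
solution. We show that the first stage can be deleted, because the greedy rule
can be run without knowing the value. The two problems with a sum objective are
handled by one argument. The techniques are classical, and they are credited in
Section~\ref{sec:related}.

Section~\ref{sec:problem} defines the problems, and Section~\ref{sec:related}
compares our proofs with earlier ones. Section~\ref{sec:inter} contains all the
geometry that is needed. Sections~\ref{sec:MSN}, \ref{sec:Mm} and~\ref{sec:MSm}
prove the three theorems, numbered as in~\cite{dupin}. Section~\ref{sec:disc}
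gives two optional speed-ups, and Section~\ref{sec:concl} concludes.

\section{Problem statement}\label{sec:problem}

We write $\iv{a}{b}$ for the set of integers from $a$ to $b$. A \emph{2D PF} is
a set of $n$ points of $\mathbb{R}^2$ that can be named $x_1,\dots,x_n$ so that
the first coordinate strictly increases and the second strictly decreases. The
input may list the points in any order. Except in Proposition~\ref{prop:small},
we begin by sorting them, in $O(n\log n)$ time and $O(n)$ space.

Fix $\alpha>0$, and let $d$ be one of the distances
\[
d_m(y,z)=\bigl(|y^1-z^1|^m+|y^2-z^2|^m\bigr)^{1/m}\quad(m>0),
\]
\[
d_\infty(y,z)=\max\bigl(|y^1-z^1|,|y^2-z^2|\bigr).
\]
Put $d_{i,j}=d(x_i,x_j)^\alpha$. As in~\cite{dupin}, evaluating one $d_{i,j}$,
an arithmetic operation and a comparison each take constant time, and a number
takes constant space.

Let $2\leqslant p\leqslant n$. A \emph{selection} is a sequence
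$1\leqslant i_1<\dots<i_p\leqslant n$. Its \emph{gaps} are the $p-1$ numbers
$d_{i_k,i_{k+1}}$. Each problem asks for a selection maximizing its objective:
\begin{align*}
&\text{Max-min ($p$-dispersion-Mm):} && \min_{k\neq l}\, d_{i_k,i_l},\\
&\text{Max-Sum-Neighbor ($p$-dispersion-MSN):} && \sum_{k=1}^{p-1} d_{i_k,i_{k+1}},\\
&\text{Max-Sum-min ($p$-dispersion-MSm):} && \sum_{k=1}^{p}\, \min_{l\neq k}\, d_{i_k,i_l}.
\end{align*}

\section{Related works}\label{sec:related}

\subsection{Complexity of $p$-dispersion problems}

The Mm and MSm objectives are among those compared by Erkut and
Neuman~\cite{erkut}, and MSN was introduced in~\cite{dupin}. The Max-min problem
is NP-hard in the plane~\cite{wang}. On a line, DP solves it in $O(pn+n\log n)$
time~\cite{ravi,wang}, and linear time after sorting is possible~\cite{akagi}.

\subsection{Selecting points in PFs}

Vaz et al.~\cite{vaz} treat the Max-min objective in a 2D PF under the name of
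uniformity, by DP and by threshold methods. Emmerich~\cite{emmerich} gives
$O(pn^2)$ recursions on $\ell_1$ fronts for the Max-min objective and for
Solow--Polasky diversity, which is a sum over gaps. For the related $p$-center
problem, Cabello~\cite{cabello} obtains $O(n\log n)$ time by combining a greedy
test with selection in sorted matrices~\cite{fj}. He also uses parametric search
when the front is not given explicitly.

\subsection{Contributions and relation to earlier proofs}

These works suggest two routes to the Max-min theorem. The DP route needs a
Bellman equation, an argument that accelerates its evaluation, and a way to
recover a solution without the table. In~\cite{dupin}, these are Propositions~8,
9 and~10, the last being a greedy exchange argument. The threshold route needs
the same exchange argument and a search among $\Theta(n^2)$ distances. Listing
these distances exceeds the required bounds, so a tool such as~\cite{fj} is
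called for. Our proof uses only the exchange argument, which both routes already
contain, and ordinary binary search. Its advantage is simplicity: sorted-matrix
search is faster for large $p$.

Running a decision procedure at the unknown optimum is Megiddo's parametric
search~\cite{megiddo}. The closest precedent for Algorithm~2 is Nicol's
algorithm for partitioning a chain~\cite{nicol}, which locates each separator by
binary search with greedy probes. We adapt that idea to dispersion. Using strict
inequalities in the probes makes the outer run itself an optimal solution, so no
candidate values are recorded and nothing has to be reconstructed.

For the two sum objectives, the gain is more modest. As in~\cite{dupin}, the
ingredients are Bellman's recursion and a halving technique, which goes back to
Hirschberg~\cite{hirschberg}. Using pairs of consecutive points as states for
MSm is also Dupin's idea. We state the argument once, for a graph, in
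Hirschberg's forward and backward form. This removes the separate Bellman
equations, the tables of middle indices and all base cases but one. It also
proves the $O(n^2)$ space bound for MSm, for which the appendix of~\cite{dupin}
describes an algorithm without a formal proof. Table~\ref{tab} summarizes the
comparison.

\begin{table}[ht]
\caption{The bounds of~\cite{dupin} and the statements behind them, apart from
the elementary geometry.}\label{tab}
\begin{tabular}{|l|c|c|l|l|}
\hline
Variant & Time & Space & In \cite{dupin} & Here\\
\hline
MSN & $O(pn^2)$ & $O(n)$ & Props.~6, 7, Algorithm~2 & Prop.~\ref{prop:path}\\
Mm & $O(pn\log n)$ & $O(n)$ & Props.~8, 9, 10 & Prop.~\ref{prop:greedy}\\
MSm & $O(pn^3)$ & $O(n^2)$ & Prop.~11, Appendix & Prop.~\ref{prop:path}\\
\hline
\end{tabular}
\end{table}

\section{Intermediate results}\label{sec:inter}

\begin{lemma}\label{lem}
In a 2D PF, the following hold.
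\begin{enumerate}
\item[(a)] If $a\leqslant i<j\leqslant b$, then $d_{i,j}\leqslant d_{a,b}$.
\item[(b)] In a selection, $\min_{l\neq k}d_{i_k,i_l}$ is attained at $l=k-1$ or
$l=k+1$. In particular, the Mm objective is the smallest gap.
\item[(c)] Each of the three problems has an optimal selection with $i_1=1$ and
$i_p=n$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each coordinate, $x_i$ and $x_j$ lie between $x_a$ and $x_b$. Since
$d^\alpha$ is nondecreasing in the absolute coordinate differences, (a) follows,
and (a) implies (b). By (a), replacing $i_1$ by $1$ and $i_p$ by $n$ decreases
no distance within a selection. This gives (c).
\end{proof}

\begin{prop}[Small values of $p$]\label{prop:small}
For each fixed $p\geqslant2$, the three problems in a 2D PF are solvable in
$O(n+n^{p-2})$ time with $O(1)$ additional space.
\end{prop}

\begin{proof}
Find $x_1$ and $x_n$ in one pass over the unsorted input. By Lemma~\ref{lem}(c),
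it suffices to try every choice of $p-2$ further points. Each candidate set is
sorted and evaluated in constant time and space.
\end{proof}

\noindent\textbf{Remark.} This proof applies equally to the Max-Sum and
Max-min-Sum variants of~\cite{dupin}, whose objectives are also nondecreasing in
the pairwise distances.

\section{$p$-dispersion-MSN is a heaviest path problem}\label{sec:MSN}

\begin{prop}\label{prop:path}
Consider a directed graph on $\iv{1}{N}$ in which every arc $u\to v$ has $u<v$
and a real weight $w(u,v)$. Suppose that the arcs entering or leaving any given
vertex can be enumerated, with their weights, in $O(\Delta)$ time and $O(1)$
space, where $\Delta\geqslant1$. If there is a path from $a$ to $b$ with exactly
$k\geqslant1$ arcs, then a heaviest such path can be found in $O(kN\Delta)$ time
and $O(N)$ space.
\end{prop}

\begin{proof}
For $v\in\iv{a}{b}$, let $F_r(v)$ be the largest weight of an $r$-arc path from
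$a$ to $v$, and $B_r(v)$ that of an $r$-arc path from $v$ to $b$, with
$\max\emptyset=-\infty$. Thus $F_0$ is $0$ at $a$ and $-\infty$ elsewhere.
Splitting off the last arc gives
\begin{equation}\label{eq:round}
F_{r+1}(v)=\max\{F_r(u)+w(u,v) : u\to v,\ u\geqslant a\},
\end{equation}
and $B_{r+1}$ is obtained from $B_r$ symmetrically. One such \emph{round} takes
$O((b-a)\Delta)$ time and needs only the previous vector. We use Algorithm~1.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1:} \textsc{Path}$(a,b,k)$\\
\hline
\textbf{if} $k=1$: output the arc $a\to b$ and \textbf{return}\\
$q:=\lfloor k/2\rfloor$; compute $F_q$ and $B_{k-q}$, in $k$ rounds altogether\\
choose $v$ maximizing $F_q(v)+B_{k-q}(v)$, and free the vectors\\
\textsc{Path}$(a,v,q)$; \textsc{Path}$(v,b,k-q)$\\
\hline
\end{tabular}
\end{center}

Among the $k$-arc paths from $a$ to $b$ whose $q$-th arc ends at $v$, the
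largest weight is $F_q(v)+B_{k-q}(v)$. Hence the algorithm is correct, by
induction on $k$.

Apart from its recursive calls, a call takes $O(k(b-a)\Delta)$ time. For
$k\geqslant2$, both $q$ and $k-q$ are at most $2k/3$, so
\[
q(v-a)+(k-q)(b-v)\leqslant\tfrac23\,k(b-a).
\]
The time bounds of successive levels of the recursion thus decrease
geometrically, and their sum is $O(kN\Delta)$. The memory holds $O(1)$ vectors,
a stack of $O(\log k)$ calls and the $k<N$ output arcs.
\end{proof}

\begin{theorem}\label{thm:MSN}
In a 2D PF, $p$-dispersion-MSN is solvable in $O(pn^2)$ time and $O(n)$ space.
For $p=2,3$, it is solvable in $O(n)$ time with $O(1)$ additional space.
\end{theorem}

\begin{proof}
On $\iv{1}{n}$, take an arc $i\to j$ of weight $d_{i,j}$ for all $i<j$. By
Lemma~\ref{lem}(c), a heaviest path from $1$ to $n$ with $p-1$ arcs is an
optimal selection. Apply Proposition~\ref{prop:path} with $N=\Delta=n$. For
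$p=2,3$, use Proposition~\ref{prop:small}.
\end{proof}

\section{$p$-dispersion-Mm is solvable by the greedy rule alone}\label{sec:Mm}

Let $t$ be a real number. The \emph{greedy sequence for ``$\geqslant t$''}
starts at $g_1=1$. Its next term $g_{k+1}$ is the least $j>g_k$ with
$d_{g_k,j}\geqslant t$, and the sequence ends when there is no such $j$. The
greedy sequence for ``$>t$'' is defined likewise.

\begin{prop}\label{prop:greedy}
In a 2D PF, some selection has all its gaps $\geqslant t$ if and only if the
greedy sequence for ``$\geqslant t$'' has at least $p$ terms. The same holds
with ``$>t$'' in both places.
\end{prop}

\begin{proof}
If $g_p$ exists, then $g_1,\dots,g_p$ is such a selection. Conversely, let
$i_1,\dots,i_p$ be one. We have $g_1\leqslant i_1$. If $g_k\leqslant i_k$ and
$k<p$, then $d_{g_k,i_{k+1}}\geqslant d_{i_k,i_{k+1}}$ by Lemma~\ref{lem}(a), so
$g_{k+1}$ exists and $g_{k+1}\leqslant i_{k+1}$.
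\end{proof}

Algorithm~2 uses the strict sequence to answer the comparisons of the non-strict
one.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 2: $p$-dispersion-Mm in a sorted 2D PF}\\
\hline
\textsc{Count}$(t)$:\\
\qquad $i:=1$; $c:=1$\\
\qquad \textbf{for} $j=2$ to $n$: \textbf{if} $d_{i,j}>t$ \textbf{then} $(i,c):=(j,c+1)$\\
\qquad \textbf{return} $c$\\[4pt]
$g_1:=1$\\
\textbf{for} $k=1$ to $p-1$, by binary search:\\
\qquad $g_{k+1}:=$ the least $j\in\iv{g_k+1}{n}$ with \textsc{Count}$(d_{g_k,j})<p$\\
\textbf{return} $g_1,\dots,g_p$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:Mm}
In a 2D PF, $p$-dispersion-Mm is solvable in $O(pn\log n)$ time and $O(n)$
space. For $p=2,3$, it is solvable in $O(n)$ time with $O(1)$ additional space.
\end{theorem}

\begin{proof}
Let $\OPT$ be the optimal value. \textsc{Count}$(t)$ is the length of the greedy
sequence for ``$>t$''. By Proposition~\ref{prop:greedy} and Lemma~\ref{lem}(b),
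\[
\textsc{Count}(t)<p
\iff \text{no selection has all its gaps}>t
\iff t\geqslant\OPT .
\]
The test in Algorithm~2 therefore reads $d_{g_k,j}\geqslant\OPT$. It is monotone
in $j$ by Lemma~\ref{lem}(a), so binary search applies, and the algorithm
follows the greedy sequence for ``$\geqslant\OPT$''. By
Proposition~\ref{prop:greedy}, this sequence has at least $p$ terms. The first
$p$ have all their gaps $\geqslant\OPT$, so they form an optimal selection.

There are $O(p\log n)$ calls to \textsc{Count}, each taking $O(n)$ time. Besides
the sorted input and the output, $O(1)$ numbers are stored. For $p=2,3$, use
Proposition~\ref{prop:small}.
\end{proof}

\section{$p$-dispersion-MSm is a heaviest path problem on pairs}\label{sec:MSm}

Put $d_{0,i}=d_{i,n+1}=d_{1,n}$ for $i\in\iv{1}{n}$, and extend each selection
by $i_0=0$ and $i_{p+1}=n+1$. No gap exceeds $d_{1,n}$, so by Lemma~\ref{lem}(b)
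the MSm objective equals
\begin{equation}\label{eq:MSm}
\sum_{k=1}^{p}\min\bigl(d_{i_{k-1},i_k},\,d_{i_k,i_{k+1}}\bigr).
\end{equation}

\begin{theorem}\label{thm:MSm}
In a 2D PF, $p$-dispersion-MSm is solvable in $O(pn^3)$ time and $O(n^2)$ space.
With $O(1)$ additional space, it is solvable in $O(n)$ time for $p=2,3$, in
$O(n^2)$ time for $p=4$, and in $O(n^3)$ time for $p=5$.
\end{theorem}

\begin{proof}
Take as vertices the pairs $(i,j)\in\iv{0}{n+1}^2$, numbered $(n+2)i+j+1$. For
all $h<i<j$, take an arc $(h,i)\to(i,j)$ of weight $\min(d_{h,i},d_{i,j})$.
Every arc increases the vertex number. The $p$-arc paths from $(0,1)$ to
$(n,n+1)$ are exactly the sequences
\[
(i_0,i_1)\to(i_1,i_2)\to\dots\to(i_p,i_{p+1})
\]
given by the selections with $i_1=1$ and $i_p=n$, and the weight of such a path
is~\eqref{eq:MSm}. By Lemma~\ref{lem}(c), a heaviest one gives an optimal
selection. Apply Proposition~\ref{prop:path} with $N=(n+2)^2$ and $\Delta=n$.
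For $p\leqslant5$, use Proposition~\ref{prop:small}.
\end{proof}

\begin{coro}
Theorems~\ref{thm:MSN}, \ref{thm:Mm} and~\ref{thm:MSm} also hold for $n$
distinct real numbers, with $d_{i,j}=|x_i-x_j|^\alpha$.
\end{coro}

\begin{proof}
The points $(x_i,-x_i)$ form a 2D PF with Chebyshev distances $|x_i-x_j|$.
\end{proof}

\section{Discussions}\label{sec:disc}

The proofs of the three theorems are complete. We add two speed-ups, on which
nothing above depends.

\subsection{A faster test for small $p$}

\textsc{Count} may find each term by binary search and stop after $p$ terms. It
then takes $O(p\log n)$ time, and Algorithm~2 takes $O(p^2\log^2n)$ time on a
sorted front. This is the analogue of Nicol's bound for chains~\cite{nicol}.

\subsection{Saving a factor $n$ for $p$-dispersion-MSm}

Improving the Max-Sum-min bound on a line is raised as a perspective
in~\cite{dupin}. A faster evaluation of~\eqref{eq:round} achieves this, and it
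works in every 2D PF.

\begin{prop}\label{prop:fast}
In a 2D PF, and hence on a line, $p$-dispersion-MSm is solvable in $O(pn^2)$
time and $O(n^2)$ space.
\end{prop}

\begin{proof}
Consider a call \textsc{Path}$(a,b,k)$ in the graph of Theorem~\ref{thm:MSm}. It
suffices to perform each round in $O(b-a)$ time, since the analysis of
Proposition~\ref{prop:path} then holds with $1$ in place of $\Delta$.

Fix $i\in\iv{1}{n}$. For $0\leqslant h<i$, let $f(h)=F_r(h,i)$, read as
$-\infty$ if the vertex $(h,i)$ is outside $\iv{a}{b}$. By Lemma~\ref{lem}(a),
$d_{h,i}$ is nonincreasing in $h<i$ and $d_{i,j}$ is nondecreasing in $j>i$,
including at $h=0$ and $j=n+1$. So the indices $h<i$ with
$d_{h,i}\geqslant d_{i,j}$ form an interval $\iv{0}{s(j)}$, and $s(j)$ is
nonincreasing in $j$. One sweep finds all the $s(j)$. For a vertex $(i,j)$ of
$\iv{a}{b}$ with $j>i$, equation~\eqref{eq:round} becomes
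\[
F_{r+1}(i,j)=\max\Bigl\{d_{i,j}+\max_{h\leqslant s(j)}f(h),\
\max_{s(j)<h<i}\bigl(f(h)+d_{h,i}\bigr)\Bigr\}.
\]
Prefix and suffix maxima give all these values, for this $i$, in $O(n)$ time and
space. The mirror computation gives the values $B_{r+1}(h,i)$ from the values
$B_r(i,j)$.

In either direction, $i$ needs to be processed only if some vertex $(i,j)$ lies
in $\iv{a}{b}$. All entries not obtained in this way are $-\infty$. There are at
most $(b-a)/(n+2)+2$ such indices $i$, so a round takes $O(b-a+n)$ time.
Finally, $b-a>n$, because every arc increases the vertex number by more
than~$n$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

The three theorems of~\cite{dupin} follow from the monotonicity of distances
along a 2D PF and from two elementary propositions. The Max-min theorem needs
only the greedy exchange argument, applied once with strict and once with weak
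inequalities. The two other theorems are the same heaviest path computation, on
points and on pairs of points.

Once the points are ordered, Lemma~\ref{lem}(a) is the only geometric fact used.
The algorithms therefore apply to any symmetric dissimilarity that satisfies it
for a given order and can be evaluated in constant time. The Max-Sum and
Max-min-Sum objectives involve non-consecutive selected points, and the present
arguments do not settle their complexity in a 2D PF when $p$ is part of the
input.

\end{document}
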